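# Estimating the Regression Function from Dependent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression with independent responses, an accurate estimate of the coefficients gives an accurate estimate of the regression function, the mean of the responses given the covariates. When the responses interact on a network, Daskalakis, Dikkala and Panageas showed that a single sample still determines the coefficients at the $\sqrt n$ rate. We ask whether it also determines the regression function. For i.i.d. continuous covariates and typical parameters, we prove that it does if and only if the underlying Ising model is replica symmetric. This condition holds when the interaction strength is below $1$. For every strength above $1$, we construct bounded-degree networks on which it fails over an open set of parameters. There the coefficients are estimated at the usual rate, yet no estimator of the regression function is consistent. Even with $k$ samples, nothing beats averaging each node's own responses by more than a constant factor. For nonnegative interactions of any bounded strength we obtain mean squared error of order $n^{-1/2}$, which is optimal over networks and designs, and we give a fast consistent algorithm that needs no mixing assumption.

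## 1 Introduction

A regression model relates responses $y_1,\dots,y_n$ to covariates $x_1,\dots,x_n\in\mathbb R^d$, the rows of a matrix $X$. One fits it to learn two things:

- the *coefficient vector* $\theta$, which describes the effect of each covariate; and
- the *regression function* $\mathbb E[y\mid X]$, which predicts the responses.

With independent responses the first task solves the second, because $\mathbb E[y_i\mid X]$ equals $\theta^\top x_i$ in linear regression and $\tanh(\theta^\top x_i)$ in logistic regression.

Daskalakis, Dikkala and Panageas [DDP19] extended both models to responses that depend on each other through a network. They estimated the parameters to within $O(n^{-1/2})$ from one sample of the vector $y$. In their linear model the regression function is still $X\theta$. In their logistic model it is the vector of marginal means of an Ising model, and each coordinate can depend on the whole network. Their estimate predicts a node's response once its neighbors' responses have been revealed. We ask whether one sample also suffices to predict the responses from the covariates and the network alone.

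### 1.1 Modeling the Prediction Problem

Let $A$ be a known symmetric interaction matrix with zero diagonal and $\|A\|_\infty\le1$, and let $\omega=(\theta,\beta)$ be unknown. The responses $y\in\{\pm1\}^n$ have the law

$$P_\omega(y)=\exp\Big(\sum_i(\theta^\top x_i)y_i+\frac\beta2\,y^\top Ay-F(\omega)\Big),\tag{1}$$

where $F$ is the log-partition function. Given the other responses, $y_i$ has mean $\tanh(\theta^\top x_i+\beta\sum_jA_{ij}y_j)$, as in [DDP19]. Write $\mu=\mu(\omega)$ and $\Sigma=\Sigma(\omega)$ for the mean and covariance matrix of (1). The loss of an estimate $\hat\mu$ is

$$\mathcal L(\hat\mu)=\frac1n\|\hat\mu-\mu\|_2^2 .$$

This is the excess squared error per node when $\hat\mu$ is used to predict a fresh sample.

- **Typical parameters.** Uniform consistency fails for a simple reason. Put a clique with weights $2/n$ on half of the nodes and take $\beta>1$. The intercepts $1/n$ and $-1/n$, with zero slopes, give laws within a constant factor of each other, but opposite and non-vanishing means on the clique. To discount such isolated phase transitions, we draw $\omega$ uniformly from an arbitrary fixed set $U$ of positive volume. Our upper bounds therefore hold for most parameters in $U$, and our lower bounds cannot be attributed to a few exceptional ones.

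- **Replica symmetry.** We call the model *replica symmetric on $U$* if
$$\rho_n(U):=\frac1{n^2}\,\mathbb E\|\Sigma\|_F^2\longrightarrow0 .$$
For two independent samples $y,y'$ from (1), the overlap $y^\top y'/n$ has variance $(\|\Sigma\|_F^2+2\mu^\top\Sigma\mu)/n^2$. So the condition says that the overlap concentrates, given $\omega$ and $X$.

Our main results are Theorems 3.1 and 4.1. The first shows that, for i.i.d. continuous covariates, **the regression function can be estimated consistently if and only if the model is replica symmetric**. In that case it suffices to plug in the estimate of [DDP19]. The second shows that replica symmetry can fail under all the assumptions of [DDP19] as soon as $\beta>1$. Theorem 5.1 treats nonnegative interactions. The parameters are estimated at the same rate in all cases, but the regression function has three regimes.

| Interactions | Loss from one sample |
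|---|---|
| any signs, $\lvert\beta\rvert<1$ | $O_P(1/n)$ |
| nonnegative, any bounded $\beta\ge 0$ | $O_P(n^{-1/2})$, optimal for some networks and fixed designs |
| any signs, $\beta>1$ | bounded away from zero for some bounded-degree networks |

**Proof Overview:** The data locate $\omega$ only to within about $n^{-1/2}$, so we must decide whether $\mu$ moves on that scale. Convexity of $F$ shows that, around most parameters, such a displacement reweights the law by a factor of bounded variance. The mean then moves by at most $O(\sqrt{\|\Sigma\|_2})$. Conversely, the derivative of $\mu$ in $\theta$ is $\Sigma X$. The matrix $\Sigma$ depends on the covariates only through $X\theta$, and the remaining randomness in $X$ makes $\Sigma X$ large whenever $\|\Sigma\|_F$ is large.

To break replica symmetry we embed an expander code in the network. Two samples are then either very close or far apart, while an integration by parts in the covariates shows that a concentrated distance would have to lie in between. For nonnegative interactions, monotonicity in the intercept bounds $\Sigma$. A cluster representation turns this bound into decorrelation of the Glauber dynamics started at the sample.

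**Other Related Work:** Work on single-sample estimation [C07, GM20, DDP19, DDDGK21, MB26] concerns the parameters, or the external fields $\theta^\top x_i$ and their nonlinear analogues. Closest to our question is the paper of Bhattacharya and Sen [BS24]. They prove plug-in consistency for causal effects, which are averages of marginal means, for mean-field and Gaussian interaction matrices at high temperature. We know of no earlier characterization of when the mean vector can be estimated. Risteski and Vuong [RV26] show that learning to sample becomes cryptographically hard just beyond the spectral threshold. Our obstruction is information-theoretic.

The sensitivity of spin glasses to small perturbations is a familiar theme [BM87, AC98], and it has been used to rule out stable sampling algorithms [EMS22]. Integration by parts in a random field underlies the identities of [GG98]. Placke et al. [PSBRK25] derive spin-glass order from code expansion [SS96], with multi-spin interactions and no field. We need pairwise interactions, a random field and $\beta$ near $1$, and for the last requirement we use cliques as effective spins, as in [GKK24]. That ferromagnets do not break replica symmetry is known [KRZ10, C15]. The two-sample cluster representation in Section 5 comes from cluster swapping [S05, AHP20]. Chains started at data are studied in [KLV24], and chains that have not mixed are analyzed through their Dirichlet form in [LMRRW24].

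## 2 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute row sum of a matrix. The standard basis vectors are $e_\ell$. The symbols $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the law (1) with $\omega$ and $X$ held fixed. The symbols $\mathbb E$, $\Pr$ and $O_P$ refer to all the randomness, including $\omega$, which is uniform on $U$ and independent of $X$. An estimator is *consistent on $U$* if its loss tends to $0$ in probability. Constants $c,C>0$ may change from line to line and never depend on $n$ or on the number of samples.

The law (1) depends on $\theta$ and $X$ only through the fields $h=X\theta$, and $\partial\langle f\rangle/\partial h_i=\mathrm{Cov}(y_i,f)$. By Cauchy–Schwarz, every function $f$ of $y$ satisfies

$$\|\mathrm{Cov}(y,f)\|_2^2\le\|\Sigma\|_2\,\mathrm{Var}(f).\tag{2}$$

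Table 1 gives our standing assumptions. They are those of [DDP19], with an intercept $\theta_1$. We always assume one of the two designs.

**Table 1: Assumptions.** The quantities $d$, $\Theta$, $B$ and $M\ge1$ are constants.

| Object | Condition |
|---|---|
| $U$ | a measurable subset of $\mathbb B=(-\Theta,\Theta)^d\times(-B,B)$ of positive volume, independent of $n$ |
| $A$ | deterministic, symmetric, zero diagonal, $\lVert A\rVert_\infty\le1$, $\lVert A\rVert_F^2\ge cn$ |
| fixed design | $x_i=(1,z_i)\in[-M,M]^d$ and $\lambda_{\min}(X^\top X/n)\ge c$ |
| random design | $d\ge3$ and $x_i=(1,z_i)$, with the $z_i$ i.i.d. from a fixed centered law that has a density on $[-M,M]^{d-1}$ |

### 2.1 Tools from the Literature

**Lemma 2.1 ([DDP19], Theorem 3.1).** *For a fixed design and each $\omega\in\mathbb B$, the maximum pseudolikelihood estimate $\hat\omega$ from one sample satisfies $\|\hat\omega-\omega\|_2=O_P(n^{-1/2})$. An estimate with the same guarantee is computed in $O(\log n)$ steps of projected gradient descent.*

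A random design almost surely meets the fixed-design conditions for large $n$. By Fatou's lemma and dominated convergence, the rate persists when $\omega$ and $X$ are random.

**Lemma 2.2 (Edwards–Sokal [ES88]).** *Let $w$ be a vector of signs with law proportional to $\exp(\sum_{i<j}J_{ij}w_iw_j)$, where $J_{ij}\ge0$. Given $w$, open each pair with $w_i=w_j$ independently with probability $1-e^{-2J_{ij}}$. Then, given the open pairs, $w$ assigns independent uniform signs to their connected components.*

**Lemma 2.3 (Holley [H74]).** *In an Ising model with nonnegative interactions, increasing the fields increases the law stochastically. The two samples can thus be coupled so that they are ordered coordinatewise.*

## 3 Regression and Replica Symmetry

### 3.1 Our Characterization

By "$k$ samples" we mean $k$ independent draws from (1) with the same $\omega$, $X$ and $A$.

**Theorem 3.1 (Estimability of the Regression Function).**

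1. *In either design, the plug-in estimate from one sample satisfies $\mathcal L(\mu(\hat\omega))=O_P(\|\Sigma\|_2/n)$.*
2. *In the random design, for every $\rho>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\rho_n(U)\ge\rho$, then for every $k\ge1$ and every estimator $\hat\mu$ based on $k$ samples,*
$$\Pr[\mathcal L(\hat\mu)\ge c/k]\ge c.$$

*Consequently, in the random design and with one sample, the following are equivalent: some estimator is consistent on $U$; the plug-in estimate is consistent on $U$; the model is replica symmetric on $U$.*

**Remark 3.1 (Tightness in $k$).** The average of the $k$ samples has expected loss at most $1/k$. So when replica symmetry fails, knowing the covariates, the network and the form of the model is worth at most a constant factor.

**Corollary 3.1 (Weak Interactions).** *If $U\subseteq\{|\beta|<1\}$, then $\mathcal L(\mu(\hat\omega))=O_P(1/n)$.*

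### 3.2 Curvature at a Typical Parameter

Define

$$\psi(\delta)=F(\omega+\delta)-F(\omega)-\delta^\top\nabla F(\omega),\qquad G_t=\sum_{\ell=1}^{d+1}\Big[\psi\Big(\frac{te_\ell}{\sqrt n}\Big)+\psi\Big(-\frac{te_\ell}{\sqrt n}\Big)\Big].$$

The function $\psi$ is convex and nonnegative, and $\psi(\delta)=\mathrm{KL}(P_\omega\|P_{\omega+\delta})$.

**Lemma 3.1 (Average Curvature).** *For every $t>0$, $\mathbb E\,G_t\le Ct^2$.*

*Proof.* Let $f$ be the restriction of $F$ to a line parallel to $e_\ell$. It is convex with $|f'|\le Mn$, so $\int_{\mathbb R}f''\le2Mn$. For $\eta=t/\sqrt n$,

$$f(s+\eta)+f(s-\eta)-2f(s)=\int(\eta-|r|)_+\,f''(s+r)\,dr .$$

The integral of this expression over $s\in\mathbb R$ is at most $2Mn\eta^2=2Mt^2$. Integrate over the other coordinates of $\mathbb B$, sum over $\ell$, and divide by the volume of $U$. ∎

### 3.3 A Two-Point Bound

**Lemma 3.2 (Sensitivity Forces Error).** *For every $a\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Lambda$ be a number such that always $\|\Sigma\|_2\le\Lambda$, and suppose that for some $\ell\le d$,*

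$$\Pr\big[\|\Sigma Xe_\ell\|_2\ge a\sqrt{n\Lambda}\big]\ge a .$$

*Then every estimator based on $k$ samples satisfies $\Pr[\mathcal L(\hat\mu)\ge c\Lambda/(nk)]\ge c$.*

*Proof.* By Lemma 3.1, there is a constant $\Gamma$ with $\Pr[G_1>\Gamma]\le a/4$. Call $(\omega,X)$ *good* if $G_1\le\Gamma$ and $\|\Sigma Xe_\ell\|_2\ge a\sqrt{n\Lambda}$. Fix a good pair and set

$$V=\frac{(Xe_\ell)^\top(y-\mu)}{\sqrt n},\qquad\omega'=\omega+\frac{te_\ell}{\sqrt n}.$$

Then $P_{\omega'}/P_\omega=e^{tV}/\langle e^{tV}\rangle$ and $\log\langle e^{tV}\rangle=\psi(te_\ell/\sqrt n)$. In particular $\langle e^{|V|}\rangle\le2e^\Gamma$. For $0\le t\le1/4$ we have $|e^{tV}-1-tV|\le t^2V^2e^{|V|/4}$. Hence, for a constant $C_0$ depending only on $\Gamma$,

$$\langle(e^{tV}-1-tV)^2\rangle^{1/2}\le C_0t^2,\qquad1\le\langle e^{tV}\rangle\le1+C_0t^2 .$$

Choose $t_0\le1/4$ with $C_0t_0\le a/2$, and put $t=t_0/\sqrt k$. We have $\mu(\omega')-\mu(\omega)=\mathrm{Cov}(y,e^{tV})/\langle e^{tV}\rangle$ and $\mathrm{Cov}(y,V)=\Sigma Xe_\ell/\sqrt n$. Applying (2) to $e^{tV}-1-tV$ gives

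$$\|\mu(\omega')-\mu(\omega)\|_2\ge\frac{(at-C_0t^2)\sqrt\Lambda}{1+C_0t^2}\ge2r,\qquad\text{where } r=\frac{at\sqrt\Lambda}8 .$$

The KL divergence between the laws of the $k$ samples at $\omega$ and $\omega'$ is at most $kC_0t^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Therefore

$$P_\omega^{\otimes k}\big[\|\hat\mu-\mu(\omega)\|_2\ge r\big]+P_{\omega'}^{\otimes k}\big[\|\hat\mu-\mu(\omega')\|_2\ge r\big]\ge\frac12.\tag{3}$$

The shift $\omega'-\omega$ is deterministic and has length at most $n^{-1/2}$. By continuity of translation in $L^1$, $\Pr[\omega'\notin U]\le a/4$ for $n\ge n_0$. Thus, with probability at least $a/2$, the pair is good and $\omega'\in U$. Integrating (3) over this event, and using that translation preserves volume, gives $2\Pr[\mathcal L(\hat\mu)\ge r^2/n]\ge a/4$. ∎

### 3.4 Sensitivity under Random Covariates

**Lemma 3.3.** *In the random design, for every $\rho>0$ there is $a>0$ such that $\rho_n(U)\ge\rho$ implies $\Pr[\|\Sigma Xe_\ell\|_2\ge an]\ge a$ for some $\ell\le d$.*

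*Proof.* Condition on $\omega$ and $h=X\theta$. This determines $\Sigma$ and leaves the rows of $X$ independent. Let $X'$ be a conditionally independent copy of $X$, and set

$$v_j=\mathbb E\big[\|x_j-x_j'\|_2^2\mid\omega,h\big].$$

The law of $v_j$ depends on neither $j$ nor $n$. Moreover $v_j>0$ almost surely. Otherwise, for some $\theta$, the vector $z_j$ would lie with positive probability in a measurable set that meets each level set of $\theta^\top x_j$ in at most one point. Such a set is Lebesgue null, since $d-1\ge2$.

Choose $\kappa>0$ with $\Pr[v_j<\kappa]\le\rho/2$, and let $Q=\|\Sigma(X-X')\|_F^2$. The rows of $X-X'$ are conditionally independent and centered, and $\|\Sigma e_j\|_2^2\le n$. Hence

$$\mathbb EQ=\mathbb E\sum_jv_j\|\Sigma e_j\|_2^2\ge\kappa\Big(\rho n^2-\frac\rho2n^2\Big)=\frac{\kappa\rho}2n^2 .$$

Each of the $nd$ entries of $\Sigma(X-X')$ is conditionally a sum of $n$ independent centered terms bounded by $2M$, so its fourth moment is $O(n^2)$. Thus $\mathbb EQ^2\le Cn^4$, and the Paley–Zygmund inequality gives $\Pr[Q\ge\kappa\rho n^2/4]\ge c$.

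Finally, $Q\le2\|\Sigma X\|_F^2+2\|\Sigma X'\|_F^2$, and $(\Sigma,X')$ has the same law as $(\Sigma,X)$. A union bound over the $2d$ columns proves the lemma. ∎

### 3.5 Completing the Proof

**Proof of Theorem 3.1.** Suppose $\|\delta\|_1\le t/(2\sqrt n)$. Then $2\delta$ is a convex combination of the points $\pm te_\ell/\sqrt n$, so $\psi(2\delta)\le G_t$. The likelihood ratio $f=P_{\omega+\delta}/P_\omega$ satisfies

$$\langle f^2\rangle=e^{\psi(2\delta)-2\psi(\delta)}\le e^{G_t},\qquad\mu(\omega+\delta)-\mu(\omega)=\mathrm{Cov}(y,f).$$

By (2), $\|\mu(\omega+\delta)-\mu(\omega)\|_2^2\le e^{G_t}\|\Sigma\|_2$ for all such $\delta$ simultaneously. By Lemma 2.1, a large constant $t$ makes $\delta=\hat\omega-\omega$ admissible with probability as close to $1$ as we like. For that $t$, Lemma 3.1 gives $G_t=O_P(1)$. This proves part 1.

Part 2 follows from Lemmas 3.3 and 3.2 with $\Lambda=n$. The equivalence follows from the two parts, because $\mathbb E\|\Sigma\|_2/n\le\sqrt{\rho_n(U)}$. ∎

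**Proof of Corollary 3.1.** We use Dobrushin's comparison argument. Let $h,h'$ be fields with $\max_i|h_i-h_i'|\le\eta$. Run their heat-bath dynamics with common clocks and uniform variables, and take a stationary law of the pair. The disagreement probabilities satisfy

$$p_i\le\frac\eta2+|\beta|\sum_j|A_{ij}|p_j .$$

So the two means differ by at most $2\max_ip_i\le\eta/(1-|\beta|)$ in each coordinate. Since $\Sigma=\partial\mu/\partial h$, we get $\|\Sigma\|_2\le\|\Sigma\|_\infty\le1/(1-|\beta|)$. Now apply part 1 of Theorem 3.1. ∎

## 4 Networks without a Consistent Estimator

**Theorem 4.1 (Inconsistency above $\beta=1$).** *Fix any random design and any $1<\beta_0<B$. There are bounded-degree networks satisfying Table 1, and a nonempty open set $\mathcal O\subseteq(-\Theta,\Theta)^d$, such that*

$$\liminf_n\rho_n(U)>0\quad\text{for every } U\subseteq U_0:=\mathcal O\times(\beta_0,B)\text{ of positive volume.}$$

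*In particular, the lower bound $c/k$ of Theorem 3.1 holds on each such $U$, and every sequence of single-sample estimators of $\mu$ is inconsistent at almost every $\omega\in U_0$.*

By Corollary 3.1, the threshold $1$ is sharp. The set $\mathcal O$ that we construct consists of small coefficient vectors, but it does not shrink with $n$.

### 4.1 A Quadratic Penalty with a Gap

**Lemma 4.1 (The Code).** *Let $\alpha=\frac47\cdot600^{-4}$. For every large $K$ divisible by $7$ there is a function $\Pi\ge0$ on $\{\pm1\}^K$ with the following properties.*

1. *$\Pi(\sigma)=\mathrm{const}-\frac12\sigma^\top J\sigma$, where $J$ is a symmetric integer matrix with zero diagonal and $\|J\|_\infty\le36$.*
2. *There is a set $I$ of $K/7$ coordinates such that every sign pattern on $I$ extends to a zero of $\Pi$.*
3. *If $\sigma,\sigma'$ differ in a fraction $\Delta\le\alpha$ of their coordinates, then $\Delta K\le3(\Pi(\sigma)+\Pi(\sigma'))$.*

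*Proof.* Take $N=4K/7$ variables with three sockets each and $3N/4$ checks with four sockets each. Match the sockets uniformly at random. For $r\le\alpha K=600^{-4}N$, the probability that some $r$ variables touch fewer than $7r/4$ checks is at most

$$\Big(\frac{eN}r\Big)^{r}\Big(\frac{eN}r\Big)^{7r/4}\Big(\frac{7r}{3N}\Big)^{3r}\le\big(200\,(r/N)^{1/4}\big)^r\le3^{-r}.$$

These bounds sum to less than $1$, so we may fix a matching with no such set. For any $r\le\alpha K$ variables, at least $2\cdot\frac74r-3r=r/2$ checks are then joined to them by exactly one edge.

Give each variable a spin, and each check $q$ an auxiliary spin $\sigma_q$, for a total of $K$ spins. If $q_1,\dots,q_4$ are the variables of $q$, listed with multiplicity, set

$$\Pi(\sigma)=\sum_q(\sigma_{q_1}+\sigma_{q_2}+\sigma_{q_3}-\sigma_{q_4}-2\sigma_q)^2 .$$

This is $\|R\sigma\|_2^2$ for an integer matrix $R$ with absolute row sums at most $6$ and absolute column sums at most $3$. Taking $J$ to be $-2$ times the off-diagonal part of $R^\top R$ proves part 1.

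Each term of $\Pi$ is either $0$ or at least $4$. It can be made $0$ exactly when $\sigma_{q_1}\sigma_{q_2}\sigma_{q_3}\sigma_{q_4}=1$, and then for a unique value of $\sigma_q$. These $3N/4$ parity equations define a binary linear code of dimension at least $N/4=K/7$. Gaussian elimination gives part 2.

For part 3, suppose $\sigma,\sigma'$ differ on $r$ variables, and let $m'$ be the number of terms that are nonzero for at least one of them. A check joined to those variables by exactly one edge has different parities under $\sigma$ and $\sigma'$, so $r\le2m'$. An auxiliary spin can differ only if its check touches one of those variables or is counted by $m'$. Hence

$$\Delta K\le r+3r+m'\le9m'\le\tfrac94\big(\Pi(\sigma)+\Pi(\sigma')\big).\qquad∎$$

### 4.2 A Clique as a Single Spin

For $b>1$, let $m(b)$ be the positive root of $m=\tanh(bm)$. It is increasing in $b$. For odd $L$ and $y\in\{\pm1\}^L$, put $u=\frac1L\sum_iy_i$ and $\sigma=\mathrm{sign}(u)$, and consider the Curie–Weiss law

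$$\nu(y)\propto\exp\Big(\frac{bL}2u^2+\sum_ih_iy_i\Big).$$

**Lemma 4.2 (One Block).** *Fix $b_0>1$ and $C_1,D,\epsilon>0$. For all large $L$, all $b\in[b_0,B]$ and all fields with $|h_i|\le C_1/\sqrt L$, the following hold with $m=m(b)$.*

1. *$\mathbb E_\nu[e^{D|u-m\sigma|}\mid\sigma]\le2$ for both values of $\sigma$.*
2. *The effective field $\lambda=\frac12\log\frac{\nu(\sigma=1)}{\nu(\sigma=-1)}$ satisfies $|\lambda-m\sum_ih_i|\le\epsilon(1+|\sum_ih_i|)$.*

*Proof.* At zero field, the weight of a value $u$ is $\exp\big(L[bu^2/2+\mathrm{Ent}(\frac{1+u}2)]+O(\log L)\big)$, where $\mathrm{Ent}$ is the binary entropy. The bracket is maximized exactly at $\pm m$. By compactness in $b$, for each $\eta>0$ the event $|u-m\sigma|>\eta$ has probability at most $e^{-cL}$.

The fields change every probability by a factor of at most $e^{2C_1\sqrt L}$. So this event remains exponentially unlikely, while $\nu(\sigma=\pm1)\ge\frac12e^{-2C_1\sqrt L}$. Since $|u-m\sigma|\le1$, part 1 follows by taking $\eta$ small.

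For part 2, let $\zeta$ be $u$ plus an independent $\mathcal N(0,1/(bL))$ variable. Its density is

$$p(\zeta)\propto e^{-bL\zeta^2/2}\prod_i\cosh(b\zeta+h_i).$$

For $\eta<m(b_0)/4$, the events $\{\sigma=\pm1\}$ and $\{|\zeta\mp m|\le2\eta\}$ differ by an event of probability at most $e^{-cL}$. Their probabilities therefore have ratio $1+o(1)$. By Taylor's theorem,

$$\frac12\log\frac{p(\zeta)}{p(-\zeta)}=\tanh(b\zeta)\sum_ih_i+O\Big(\sum_i|h_i|^3\Big).$$

The error is $O(L^{-1/2})$, and $|\tanh(b\zeta)-m|\le2B\eta$ when $|\zeta-m|\le2\eta$. Comparing the integrals of $p(\zeta)$ and $p(-\zeta)$ over this interval, with $\eta$ small, proves the claim. ∎

### 4.3 Our Construction

Fix $\gamma\in(1/\beta_0,1)$ and set

$$m_0=m(\gamma\beta_0),\qquad S=\frac2{\alpha m_0^2},\qquad W=\frac{16000\,S^2}{m_0^2},\qquad\epsilon=\frac{10^{-6}m_0^2}S .$$

Note that $m_0S\ge100$. The block size $L$ is a large odd constant. Every requirement on it below depends only on these numbers, on $B$ and $\Theta$, and on the law of the covariates.

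Let $K$ be the largest multiple of $7$ with $KL\le n$. Form $K$ blocks of $L$ nodes, and leave the remaining nodes isolated. For distinct nodes $i$ in block $a$ and $j$ in block $a'$, set

$$A_{ij}=\begin{cases}\gamma/L,&a=a',\\ WJ_{aa'}/L^2,&a\ne a'.\end{cases}$$

The degrees are at most $37L$. Also $\|A\|_\infty\le\gamma+36W/L\le1$ and $\|A\|_F^2\ge cn$.

Let $g_i=\theta^\top x_i-\theta_1$, and let $s^2$ be its variance over the covariates. The block sums $H_a=\sum_{i\in a}g_i$ are i.i.d. and centered, with standard deviation $v=s\sqrt L$. Define

$$\mathcal O=\{\theta:\ |\theta_1|<L^{-2},\ S<v<2S\}.$$

The covariance matrix of $z_i$ is nonsingular. Hence, on $\mathcal O$, the quantities $\|\theta\|_2$, $|g_i|$ and $|h_i|$ are at most $C_1/\sqrt L$, with $C_1$ independent of $L$. In particular $\mathcal O\subseteq(-\Theta,\Theta)^d$ for large $L$.

For the rest of this section, fix $\omega\in U_0$ and put $m=m(\gamma\beta)\ge m_0$. Let $u_a$ be the average response in block $a$, let $\sigma_a=\mathrm{sign}(u_a)$, and let $r_a=|u_a-m\sigma_a|\le1$. On the blocks, the law (1) is proportional to

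$$\nu(y)\exp\Big(\frac{\beta W}2u^\top Ju\Big),\tag{4}$$

where $\nu$ is the product of the block Curie–Weiss laws with $b=\gamma\beta$.

**Lemma 4.3 (Typical Samples).** *For every $X$, $\frac1K\sum_a\langle r_a\rangle\le\epsilon$. With probability $1-o(1)$ over $X$,*

$$P_\omega\Big[\Pi(\sigma)\le\frac{4SK}{Wm_0}\Big]=1-o(1)\qquad\text{and}\qquad\frac{mv}{40}\le\frac1K\sum_aH_a\langle u_a\rangle\le2v .$$

*Proof.* Apply Lemma 4.2 with $D=(36BW+1)/\epsilon$ and accuracy $\epsilon/2$. The exponent in (4) is at most $18BWK$ in absolute value, so $\langle e^{D\sum_ar_a}\rangle\le e^{36BWK}2^K$. Jensen's inequality gives the first claim.

*The covariates.* For large $L$ we have $\mathbb EH_a^4\le3v^4+C_1^2v^2/L\le4v^4$, so Hölder's inequality gives $\mathbb E|H_a|\ge v/2$. By Lemma 4.1, choose a zero $\sigma^*$ of $\Pi$, depending only on $(H_a)_{a\in I}$, such that $\sigma_a^*H_a=|H_a|$ on $I$. Given these variables, the terms $\sigma^*_aH_a$ outside $I$ are independent and centered. By Chebyshev's inequality, with probability $1-o(1)$,

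$$\sum_aH_a\sigma_a^*\ge\frac{vK}{15},\qquad\sum_aH_a^2\le4v^2K,\qquad\text{and hence}\quad\sum_a|H_a|\le2vK.\tag{5}$$

We work on this event.

*The law of the signs.* Replacing $u$ by $m\sigma$ changes the exponent in (4) by at most $36BW\sum_ar_a$. By part 1 of Lemma 4.2 and Jensen's inequality, this changes the total weight of each $\sigma$ by a factor between $2^{-K}$ and $2^K$.

Under $\nu$, the law of $\sigma$ is proportional to $\exp(\sum_a\lambda_a\sigma_a)$. Since $L|\theta_1|<1/L$, part 2 of that lemma gives $|\lambda_a-mH_a|\le\epsilon(1+|H_a|)$ for large $L$. By (5), these errors sum to at most $0.3K$. Hence the law of $\sigma$ under $P_\omega$ is proportional to $\exp(\Phi(\sigma)+E(\sigma))$, where $|E|\le K$ and

$$\Phi(\sigma)=m\sum_aH_a\sigma_a-\beta Wm^2\,\Pi(\sigma).$$

Comparing each configuration with $\sigma^*$, we get $P_\omega[\Phi(\sigma)<\Phi(\sigma^*)-3K]\le2^Ke^{-K}$. As $mv\ge100$, outside this exceptional event

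$$\Phi(\sigma)\ge\frac{mvK}{15}-3K\ge\frac{mvK}{30}.$$

Together with (5), this gives both

$$\Pi(\sigma)\le\frac{2vK}{\beta Wm}\le\frac{4SK}{Wm_0}\qquad\text{and}\qquad\sum_aH_a\sigma_a\ge\frac{vK}{30}.$$

Finally, Cauchy–Schwarz gives $\sum_a|H_a|\langle r_a\rangle\le2v\sqrt\epsilon\,K$. Therefore

$$\frac1K\sum_aH_a\langle u_a\rangle\ge\frac{mv}{30}-2v\sqrt\epsilon-o(1)\ge\frac{mv}{40}.$$

The upper bound $2v$ is immediate from (5). ∎

### 4.4 Integration by Parts in the Covariates

Let $\bar V=\frac1K\sum_a\mathrm{Var}(u_a)$.

**Lemma 4.4.** *Along any subsequence on which $\mathbb E\|\Sigma\|_2/n\to0$, with probability $1-o(1)$,*

$$\Big|\frac1K\sum_aH_a\langle u_a\rangle-v^2\bar V\Big|\le1 .$$

*Proof.* Put $\xi_a=H_a\langle u_a\rangle-v^2\,\mathrm{Var}(u_a)$, and let $\mathbb E_a$ average over the $g_i$ in block $a$.

*The mean.* For $i\in a$, regard $\langle u_a\rangle$ as a function $\phi(g_i)$. Then $\phi'=\mathrm{Cov}(y_i,u_a)$ and $\phi''=-2\mu_i\phi'$, so $|\phi''|\le2$. Expanding $\phi$ and $\phi'$ around $0$ gives

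$$\big|\mathbb E_a[g_i\phi(g_i)-s^2\phi'(g_i)]\big|\le3s^2C_1/\sqrt L .$$

Moreover $s^2\sum_{i\in a}\mathrm{Cov}(y_i,u_a)=v^2\,\mathrm{Var}(u_a)$. Summing over $i\in a$ yields $|\mathbb E_a\xi_a|\le12S^2C_1/\sqrt L$, which is at most $1/2$ for large $L$.

*The fluctuations.* From now on, constants may depend on $L$. The variables $\tilde\xi_a=\xi_a-\mathbb E_a\xi_a$ are bounded. Let the superscripts $(a)$ and $(i)$ indicate that the $g$'s in block $a$, or the single variable $g_i$, have been resampled. For $a\ne a'$ we have $\mathbb E[\tilde\xi_a\tilde\xi_{a'}^{(a)}]=0$. By Jensen's inequality and by resampling one coordinate at a time,

$$|\mathbb E\,\tilde\xi_a\tilde\xi_{a'}|\le C\,\mathbb E\big|\xi_{a'}-\xi_{a'}^{(a)}\big|\le C\sum_{i\in a}\mathbb E\big|\xi_{a'}-\xi_{a'}^{(i)}\big| .$$

Changing $h_i$ by $t$ changes any $\langle f\rangle$ by exactly

$$\frac{\tanh t}{1+\mu_i\tanh t}\,\mathrm{Cov}(y_i,f).$$

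Here $t$ is bounded, and $H_{a'}$ does not involve $g_i$. Hence

$$\big|\xi_{a'}-\xi_{a'}^{(i)}\big|\le C\big(|\mathrm{Cov}(y_i,u_{a'})|+|\mathrm{Cov}(y_i,u_{a'}^2)|\big).$$

By (2), the sum of the right side over all $i$ is at most $C\sqrt{n\|\Sigma\|_2}$. Since $n\le CK$,

$$\mathbb E\Big(\frac1K\sum_a\tilde\xi_a\Big)^2\le\frac CK+C\,\mathbb E\sqrt{\|\Sigma\|_2/n}\longrightarrow0.\qquad∎$$

### 4.5 Completing the Proof

**Proof of Theorem 4.1.** We claim that $\liminf_n\mathbb E\|\Sigma\|_F^2/n^2>0$ for our fixed $\omega\in U_0$. If not, pass to a subsequence on which it tends to $0$, so that $\mathbb E\|\Sigma\|_2/n\to0$. By Lemmas 4.3 and 4.4, with probability $1-o(1)$,

$$\frac{m_0}{160S}\le\frac{mv/40-1}{v^2}\le\bar V\le\frac{2v+1}{v^2}\le\frac3S.\tag{6}$$

Draw two independent samples given $X$, with block averages $u,u'$ and signs $\sigma,\sigma'$. Let $\Delta$ be the fraction of blocks on which the signs differ. Then

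$$2m^2\Delta=m^2-\frac{m^2\sigma^\top\sigma'}K,\qquad\bar V=\frac{\langle\|u\|_2^2\rangle}K-\frac{\langle u^\top u'\rangle}K .$$

We compare these term by term. We have $|u_a^2-m^2|\le2r_a$ and $|u_au_a'-m^2\sigma_a\sigma_a'|\le r_a+r_a'$. The covariance matrix $\Sigma_u$ of $u$ has spectral norm at most $\|\Sigma\|_2/L$, so

$$\mathrm{Var}\Big(\frac{u^\top u'}K\Big)=\frac{\|\Sigma_u\|_F^2+2\langle u\rangle^\top\Sigma_u\langle u\rangle}{K^2}\le\frac{3\|\Sigma\|_2}{KL}.$$

It follows that $\mathbb E|2m^2\Delta-\bar V|\le4\epsilon+o(1)$. With probability at least $1/2-o(1)$, therefore, $|2m^2\Delta-\bar V|\le8\epsilon\le m_0/(320S)$. Combined with (6), this gives

$$\frac{m_0}{640S}\le\Delta\le\frac2{m_0^2S}=\alpha .$$

With probability $1-o(1)$, both samples also satisfy the penalty bound of Lemma 4.3. When all these events hold, part 3 of Lemma 4.1 forces

$$\Delta\le\frac{24S}{Wm_0}=\frac{24\,m_0}{16000\,S}<\frac{m_0}{640S},$$

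a contradiction. This proves the claim.

By Fatou's lemma, $\liminf_n\rho_n(U)>0$ for every $U\subseteq U_0$ of positive volume. If a sequence of estimators were consistent at every point of such a set, dominated convergence would make it consistent on that set. This contradicts Theorem 3.1. ∎

## 5 Nonnegative Interactions and Glauber Dynamics

In this section $A_{ij}\ge0$ and $U\subseteq\{\beta\ge0\}$. The plug-in estimate turns out to be consistent, but evaluating it is a separate problem. The fields may have both signs, and approximating the partition function of such ferromagnets is #BIS-hard in general [GJ07]. We avoid that computation by using the sample a second time, as the starting point of a Markov chain.

> **Algorithm 1: Time Average from the Sample**
>
> **Data:** the sample $y$, the matrices $X$ and $A$, and a time $T\ge2$.
> **Result:** an estimate $\hat\mu_T$ of the regression function.
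>
> 1. Compute $\hat\omega=(\hat\theta,\hat\beta)$ as in Lemma 2.1, and set $\hat Y(0)=y$.
> 2. Give each node an independent Poisson clock of rate $1$. When the clock of $i$ rings, draw a uniform number in $[0,1]$. Set $\hat Y_i=1$ if it is below $\frac12+\frac12\tanh(\hat\theta^\top x_i+\hat\beta\sum_jA_{ij}\hat Y_j)$, and $\hat Y_i=-1$ otherwise.
> 3. Return $\hat\mu_T=\frac1T\int_0^T\hat Y(t)\,dt$.

**Theorem 5.1 (Nonnegative Interactions).**

1. *In either design, $\mathcal L(\mu(\hat\omega))=O_P(n^{-1/2})$.*
2. *If $B>1$, there are nonnegative networks, fixed designs with $d=2$, and an open set $U$ such that every single-sample estimator has $\Pr[\mathcal L(\hat\mu)\ge cn^{-1/2}]\ge c$ for large $n$.*
3. *In either design, $\mathbb E\,\mathcal L(\hat\mu_T)\le C/\log T+o(1)$ as $n\to\infty$, uniformly in $T\ge2$.*

Algorithm 1 makes $Tn$ updates in expectation. So it reaches any fixed accuracy with $O(n)$ updates, and it is consistent whenever $T\to\infty$, however slowly the chain mixes.

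### 5.1 Decorrelation without Mixing

Let $Y$ be the chain of Algorithm 1 run with the true parameter $\omega$. It is stationary and reversible. Put $\chi_i=\sum_j\Sigma_{ij}$.

**Lemma 5.1.** *The entries of $\Sigma$ are nonnegative, and for all $i$ and all $t,R>0$,*

$$|\mathrm{Cov}(Y_i(0),Y_i(t))|\le\frac{\chi_i}R+\frac{e^{C_2R}}{\sqrt t},$$

*where $C_2$ depends only on $\Gamma=dM\Theta+B$.*

*Proof.* Take independent samples $y,y'$, and let $w=(y-y')/2$. Given $y+y'$, the restriction of $w$ to the disagreement set is a zero-field Ising model with couplings $2\beta A_{jj'}$. Open pairs in that set as in Lemma 2.2. Let $\mathcal C_i$ be the open component of $i$, taken to be empty if $w_i=0$. Write $y^{\mathcal C}$ for $y$ with the coordinates in $\mathcal C$ flipped. In this proof, $\langle\cdot\rangle$ also averages over $y'$ and the open pairs.

By Lemma 2.2, flipping $w$ on $\mathcal C_i$ preserves the joint law, and it turns $y$ into $y^{\mathcal C_i}$. So for every $f$,

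$$\mathrm{Cov}(y_i,f)=2\langle w_if(y)\rangle=\big\langle w_i\big(f(y)-f(y^{\mathcal C_i})\big)\big\rangle.\tag{7}$$

Taking $f=y_j$ gives $\Sigma_{ij}=2\langle\mathbf 1_{j\in\mathcal C_i}\rangle\ge0$, and hence $\chi_i=2\langle|\mathcal C_i|\rangle$. If $|f|\le1$, Markov's inequality shows that the event $|\mathcal C_i|>R$ contributes at most $\chi_i/R$ to (7).

Now fix a set $\mathcal C\ni i$ of size $r\le R$. Given $y,y'$, the event $\mathcal C_i=\mathcal C$ requires an open spanning tree. Its conditional probability is thus at most

$$\tau(\mathcal C)=\sum_{\mathcal T\text{ a tree on }\mathcal C}\ \prod_{jj'\in\mathcal T}4\beta A_{jj'} .$$

There are at most $4^{r-1}$ rooted plane trees on $r$ vertices. Summing over their embeddings with the root at $i$, and using $\|A\|_\infty\le1$, we find that the weights $\tau(\mathcal C)$ of all such sets of size $r$ add up to at most $(16B)^{r-1}$.

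The Dirichlet form of the chain is $\mathcal E(f)=\sum_j\langle\mathrm{Var}(f\mid y_{-j})\rangle$. All local fields are bounded by $\Gamma$, so for each $j$,

$$\big\langle(f(y)-f(y^{\{j\}}))^2\big\rangle\le4e^{2\Gamma}\mathcal E(f).$$

Flipping one coordinate changes a probability by a factor of at most $e^{2\Gamma}$. Flipping the coordinates of $\mathcal C$ one at a time therefore gives

$$\big\langle|f(y)-f(y^{\mathcal C})|\big\rangle\le2re^{2\Gamma r+\Gamma}\sqrt{\mathcal E(f)} .$$

Multiplying by $\tau(\mathcal C)$ and summing over $\mathcal C$, we obtain

$$|\mathrm{Cov}(y_i,f)|\le\chi_i/R+e^{C_2R}\sqrt{\mathcal E(f)} .$$

Take $f(y)$ to be the mean of $Y_i(t)$ given $Y(0)=y$. By the spectral theorem, $\mathcal E(f)\le\sup_{\lambda\ge0}\lambda e^{-2\lambda t}\le1/t$. ∎

### 5.2 Completing the Proof

**Proof of Theorem 5.1.** Since $\chi_i=\partial\mu_i/\partial\theta_1\ge0$ and $|\mu_i|\le1$, integrating over the intercept gives

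$$\mathbb E\chi_i\le C,\qquad\mathbb E\big[\mu_i(\omega+\eta e_1)-\mu_i(\omega-\eta e_1)\big]\le C\eta\quad\text{for all }\eta>0.\tag{8}$$

*Part 1.* As $0\le\Sigma_{ij}\le1$, we have $\mathbb E\|\Sigma\|_2^2\le\mathbb E\|\Sigma\|_F^2\le\sum_i\mathbb E\chi_i\le Cn$. Now apply part 1 of Theorem 3.1.

*Part 2.* Let $L$ be the largest odd integer not exceeding $\sqrt{n/2}$. Form $L$ disjoint cliques of size $L$ with weights $1/L$, and give the nodes of clique $a\in\{1,\dots,L\}$ the covariate $z_i=a/L$. Give the remaining nodes $z_i=0$ and pair them by edges of weight $1$, leaving at most one unpaired. The conditions of Table 1 hold. Fix $\beta_0\in(1,B)$ and let

$$U=(-\Theta/2,0)\times(\Theta/2,\Theta)\times(\beta_0,B).$$

For every $\omega\in U$, some clique $a$ has field $|\theta_1+\theta_2a/L|\le\Theta/L$. Its law is within a factor $e^{2\Theta}$ of the zero-field law, under which the average response $u_a$ is symmetric and concentrates near $\pm m(\beta)$. Hence $\mathrm{Var}(u_a)\ge c$.

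By symmetry, $\chi_i=L\,\mathrm{Var}(u_a)$ for every node of this clique. Therefore $\|\Sigma Xe_1\|_2\ge cL^{3/2}\ge c'\sqrt{nL}$. Also $\|\Sigma\|_2\le L$, because every component has at most $L$ nodes. Lemma 3.2 with $\Lambda=L$ gives the claim.

*Part 3.* Let $\bar Y=\frac1T\int_0^TY(t)\,dt$, whose mean is $\mu$. By Lemma 5.1,

$$\mathrm{Var}(\bar Y_i)\le\frac2T\int_0^T|\mathrm{Cov}(Y_i(0),Y_i(t))|\,dt\le\frac{2\chi_i}R+\frac{4e^{C_2R}}{\sqrt T}.$$

Taking $R=(\log T)/(4C_2)$ and using (8) gives $\mathbb E\,\mathcal L(\bar Y)\le C/\log T$.

It remains to compare $\hat Y$ with $Y$. Fix $\eta>0$. By Lemma 2.3, we may couple samples $Y^\pm(0)$ from $P_{\omega\pm\eta e_1}$ with $y$ so that $Y^-(0)\le y\le Y^+(0)$. Run the stationary chains $Y^\pm$ with parameters $\omega\pm\eta e_1$, using the same clocks and uniform numbers for all four chains.

On the event $M\|\hat\omega-\omega\|_1\le\eta$, the local fields under $\hat\omega$ and $\omega$ differ by at most $\eta$ in every configuration. Since $\beta A\ge0$, induction over the updates shows that both $Y(t)$ and $\hat Y(t)$ stay between $Y^-(t)$ and $Y^+(t)$ for all $t$. By stationarity, (8) and Lemma 2.1,

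$$\frac1n\mathbb E\|\hat\mu_T-\bar Y\|_1\le C\eta+2\Pr\big[M\|\hat\omega-\omega\|_1>\eta\big]=C\eta+o(1),$$

uniformly in $T$. Finally, $\mathcal L(\hat\mu_T)\le2\mathcal L(\bar Y)+\frac4n\|\hat\mu_T-\bar Y\|_1$, and $\eta$ was arbitrary. ∎
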